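\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\mc}{\mathcal}
\newcommand{\Vote}{\mathsf{Vote}}
\newcommand{\Or}{\mathsf{Or}}
\newcommand{\Flag}{\mathsf{Flag}}
\newcommand{\Merge}{\mathsf{Merge}}

\title{Energy-Reliability Limits of Heterogeneous Gates in Robust Circuits of Bounded Fan-In}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noisy circuit can be made reliable by giving more energy to its critical gates, or by adding redundant gates that all run at one operating point. We compare the two strategies for circuits of bounded fan-in and arbitrary topology. We assume that gates fail independently, that a circuit must tolerate arbitrary outputs from failed gates, and that a gate with failure probability $\epsilon$ consumes energy $\Omega(\log(2/\epsilon))$. Suppose a circuit of heterogeneous gates computes a boolean function with a fixed error probability, using energy $E$ and depth $D$. We show that identical \textsc{nand} gates at one fixed operating point achieve the same error probability with energy $O(E+D\log^3E)$, and also with energy $O(E\log\log E)$. Thus heterogeneity saves only a constant factor unless the circuit is almost entirely sequential. Classical multiplexing bounds the saving only by $O(\log E)$. The simulation extends to circuits with many outputs, provided the output gates have constant failure probability, and in that setting its doubly logarithmic factor is optimal for causal circuits. For exponential and stretched exponential devices, we give a streaming task on $n$ bits that takes energy $O(n)$ with heterogeneous gates and $\Theta(n\log\log n)$ with homogeneous gates. This lower bound also holds when failed gates merely flip their outputs.
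\end{abstract}

\section{Introduction}
Nanoscale devices fail less often when they are supplied with more energy, and some technologies allow the supply to be chosen separately for each gate \cite{Shanbhag}. A designer then has two ways to obtain reliability. One is to spend energy on the gates that matter most. The other, due to von Neumann \cite{vN}, is to keep all gates cheap and to use more of them.

Chatterjee and Varshney \cite{CV} studied this choice for formulas and feedforward neural networks. For $n$-input formulas of homogeneous gates whose failure probability decays exponentially with energy, they derived an energy lower bound of order $n\log\log n$. For symmetric trees of heterogeneous gates, the corresponding bound is only linear. They took this as an argument for technologies with tunable gates. Their comparison is between lower bounds, and it restricts the topology. It leaves open how much energy heterogeneity saves when the homogeneous circuit may be designed freely.

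A simple calculation suggests an answer. A gate with failure probability $2^{-r}$ costs energy of order at least $r$, and a bundle of $O(r)$ cheap gates also fails with probability $2^{-r}$. One might therefore replace each gate by a bundle of matching size. This argument is incomplete. A failed gate still shows the same bit to all of its readers, whereas a failed bundle can be half zeros and half ones. Its readers may then disagree, and they may have been built to a much higher reliability than the bundle itself. A simulation must pay for agreement as well as for correctness. We show that this cost is real, and that it can be shared among gates that work in parallel.

\subsection{Contributions}
We consider circuits of bounded fan-in whose gates fail independently. We call a circuit robust if it meets its error target whatever the failed gates output. Our main result (Theorem~\ref{thm:sim} in Sec.~\ref{sec:sim}) simulates a circuit with failure probabilities $\epsilon_g$ by identical \textsc{nand} gates of constant failure probability, provided the output gates of the original circuit also have constant failure probability. The size of the simulation is governed by $\sum_g\log(2/\epsilon_g)$.

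Suppose each gate consumes energy $\Omega(\log(2/\epsilon_g))$. For a boolean function and a fixed error probability, a robust heterogeneous circuit of energy $E$ and depth $D$ can then be replaced by a robust homogeneous circuit of energy
\[
O\big(\min\{E+D\log^3E,\ E\log\log E\}\big)
\]
(Theorem~\ref{thm:energy}). The first bound is $O(E)$ whenever $D=O(E/\log^3E)$. For circuits of bounded fan-out built from spin devices or from devices with polynomial energy-failure functions, we obtain $O(E)$ at every depth. It follows that the minimum energy of robust computation is determined, up to a doubly logarithmic factor, by a gate count that does not involve the energy-failure function.

We then show that heterogeneity can save a doubly logarithmic factor (Theorem~\ref{thm:gap} in Sec.~\ref{sec:gap}). The example is a streaming task, in which outputs may not depend on later inputs, and the devices are exponential or stretched exponential. The lower bound applies to every causal topology, every fan-out and every common operating point. It matches the simulation up to a constant.

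Three limits of these results should be kept in mind. The simulation does not cover circuits that are reliable only because their gates flip with exactly the stated probabilities. It does not cover neurons of unbounded fan-in. For a single boolean function computed by a very deep circuit, we do not decide whether the factor $\log\log E$ is needed.

\subsection{Related Work}
Multiplexing \cite{vN,DO,Pip85} turns a circuit of $S$ gates into a reliable homogeneous circuit of $O(S\log S)$ gates. This bounds the saving from heterogeneity by $O(\log E)$, which is the best general bound we know of in the literature. Pippenger \cite{Pip85} obtained constant redundancy for particular functions, including the multiplexer, and for almost all functions. He also showed that adversarial failure models make reliable complexity independent of the gate basis \cite{Pip89}. We use arbitrary outputs at failed gates for a similar reason.

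Antoniadis \emph{et al.}~\cite{Antoniadis} compared homogeneous and heterogeneous supply voltages on given circuits. Barcelo \emph{et al.}~\cite{Barcelo} allowed redesign. They found logarithmic savings for functions with small error targets, and log-squared savings for relations. Yang, Grover and Kar \cite{YGK} used voltage scaling to save energy in linear transformations. These results are consistent with ours. A homogeneous circuit must run every gate at the reliability demanded of its output gates, and we take that reliability to be constant in order to isolate the cost of the computation. Tan and Chuang \cite{TC} compared a uniformly redundant design with a uniformly reliable one, and identified $\log(1/\epsilon)$ as the gate cost at which the two break even.

Our proofs borrow several ideas. Restoration by expanders is from \cite{Pip85}. The arbiter of Lemma~\ref{lem:arb} is a circuit version of the recursive phase king protocol \cite{BGP,CW}; a sampled version with $O(n\log n)$ communication appears in \cite{LP}. The sharing of arbiters uses unique neighbors, as expander codes do \cite{SS}. Counting connected sets that contain a constant fraction of faults is familiar from the analysis of decoders \cite{FGL}. Lemma~\ref{lem:dom} combines the splitting argument of van den Berg and Kesten \cite{BK} with a local comparison in the spirit of \cite{AG}. The lower bound is a chain argument of the kind used for consensus \cite{FL} and metastability \cite{Marino}. We schedule the chain with a decomposition from graph pebbling \cite{HPV,LT}, in the form given by Bilardi and De Stefani \cite{BD}.

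\section{Models}
All logarithms are to base $2$.

\subsection{Circuits and Failures}
A circuit is a directed acyclic graph whose nodes are inputs, constants and gates. Each gate computes a boolean function of at most $k$ earlier nodes, where $k\ge2$ is fixed. Fan-out is unrestricted. Each output is attached to a node. The depth of a gate is the largest number of gates on a path ending at it, and the depth $D$ of the circuit is the largest depth of a gate.

Inputs, constants and wires are noiseless. Gate $g$ fails with probability $\epsilon_g\in(0,1/2]$, independently of all other gates. The circuit is \emph{homogeneous} if all $\epsilon_g$ are equal. Given the set $F$ of failed gates and an input $x$, an \emph{execution} is any assignment of bits to the gates in which every gate outside $F$ computes its function correctly. For a set $\mc Y$ of output strings, let
\[
P_C(x,\mc Y)=\Pr\nolimits_F\big(\text{some execution of $C$ on $x$ has its output in }\mc Y\big).
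\]

A \emph{task} specifies, for each input $x$, a set $\mc Y_x$ of unacceptable outputs. For a boolean function $f$, this set is $\{1-f(x)\}$.

\begin{definition}
A circuit $C$ is \emph{$\delta$-robust} for a task if $P_C(x,\mc Y_x)\le\delta$ for every $x$. It is \emph{$\delta$-reliable} if, for every $x$, the execution in which each failed gate flips its output is unacceptable with probability at most $\delta$.
\end{definition}

The second notion is the one used in \cite{CV}. Every $\delta$-robust circuit is $\delta$-reliable.

\subsection{Energy}
As in \cite{CV}, a technology is described by a decreasing energy-failure function $\chi$. A gate with failure probability $\epsilon$ consumes energy $\psi(\epsilon)=\chi^{-1}(\epsilon)$, and a circuit consumes $E=\sum_g\psi(\epsilon_g)$. We define the \emph{weight} of a circuit by
\[
W=\sum_g r_g,\qquad r_g=\log(2/\epsilon_g)\ge2 .
\]

\begin{definition}
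A technology is \emph{regular} if its available failure probabilities form an interval $(0,\bar\epsilon]$ with $\bar\epsilon\le1/2$, and $\psi(\epsilon)\ge c_0\log(2/\epsilon)$ on this interval for some $c_0>0$.
\end{definition}

In a regular technology $W\le E/c_0$. The three families in \cite{CV} are the exponential functions $\epsilon_0\exp(-ce)$, which describe the thermodynamic limit for CMOS, the stretched exponentials $\epsilon_0\exp(-ce^{1/p})$ with $p>1$, which include spin devices, and the polynomial functions $\epsilon_0(1+e)^{-c}$. Each is regular when $\bar\epsilon<\epsilon_0$, that is, when every gate receives at least some fixed positive energy.

\section{Preliminaries}
In Secs.~\ref{sec:layers}, \ref{sec:arb} and \ref{sec:sim} we build circuits from gates of a large constant fan-in, each failing with probability at most $\epsilon$. Such a gate can be implemented by a bounded number of two-input \textsc{nand} gates, and regarded as failed if any of them fails. This preserves independence, and changes sizes and failure probabilities by constant factors. We fix
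\[
\beta=\frac1{100},\qquad h=400,\qquad \theta=2000\,\epsilon^{\beta}.
\]

\subsection{Bundles and Layers}\label{sec:layers}
A \emph{bundle} is a vector $y\in\{0,1\}^N$ of wire values, where $N$ is a power of two. Let $\bar y$ be its mean. The bundle is \emph{clear} with value $b$ if at most $N/10$ of its entries differ from $b$. It is \emph{sharp} with value $b$ if at most $2\beta N$ entries differ from $b$. Either half of a sharp bundle is clear.

There is a constant $d$ such that, for every $N$, some $d$-regular multigraph on $N$ vertices has all nontrivial normalized eigenvalues at most $1/200$ in absolute value. Powers of constant-degree expanders have this property \cite{HLW}. Fix these graphs, and let $\hat y_i$ be the average of $y$ over the $d$ neighbors of $i$. Then $\sum_i(\hat y_i-\bar y)^2\le 200^{-2}N\bar y(1-\bar y)$, and so
\begin{equation}\label{eq:sampler}
\big|\{i:|\hat y_i-\bar y|\ge1/20\}\big|\le\beta N\bar y(1-\bar y).
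\end{equation}

A \emph{layer} consists of $N$ gates, the $i$th of which computes one of the following functions:
\begin{align*}
\Vote(y)_i&=\mathbf 1[\hat y_i\ge1/2], &
\Or(y,z)_i&=\Vote(y)_i\vee\Vote(z)_i,\\
\Flag(y)_i&=\mathbf 1[1/2\le\hat y_i\le4/5], &
\Merge(y,z)_i&=\begin{cases}1&\text{if }\hat y_i>2/3,\\ 0&\text{if }\hat y_i<1/3,\\ \Vote(z)_i&\text{otherwise.}\end{cases}
\end{align*}
The vector given by these formulas is the \emph{intended output} of the layer. The actual output can differ from it only at failed gates. The layer is \emph{overloaded} if more than $\beta N$ of its gates fail. This has probability at most
\begin{equation}\label{eq:over}
2^N\epsilon^{\beta N}=(\theta/1000)^N .
\end{equation}
We say that $z$ \emph{guides} $y$ if either $z$ is clear with value $1$ and $\bar y\ge0.4$, or $z$ is clear with value $0$ and $\bar y\le0.6$.

\begin{lemma}\label{lem:layers}
In each case below, the intended output differs from $b$ in at most $\beta N$ positions. Hence the actual output is sharp with value $b$ unless the layer is overloaded.
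\begin{enumerate}
\item[(a)] $\Vote(y)$, with $b=1$ if $\bar y>0.6$ and $b=0$ if $\bar y<0.4$.
\item[(b)] $\Or(y,z)$ for clear $y$ and $z$, with $b$ the disjunction of their values.
\item[(c)] $\Flag(y)$, with $b=1$ if $0.6\le\bar y\le0.75$, and $b=0$ if $\bar y\le0.4$ or $\bar y\ge0.9$.
\item[(d)] $\Merge(y,z)$ for any $z$, with $b=1$ if $\bar y\ge0.75$ and $b=0$ if $\bar y\le0.25$.
\item[(e)] $\Merge(y,z)$ when $z$ guides $y$, with $b$ the value of $z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:sampler}, all but $\beta N/2$ positions satisfy $|\hat y_i-\bar y|<1/20$ and, where there is a second argument, $|\hat z_i-\bar z|<1/20$. At each such position the defining formula gives $b$.
\end{IEEEproof}

\subsection{Arbiters}\label{sec:arb}
A $\Vote$ layer need not produce a clear bundle when $\bar y$ is near $1/2$. An arbiter does so for every input.

\begin{lemma}\label{lem:arb}
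For every power of two $N$ there is a circuit $A_N$ with $N$ inputs, $N$ outputs and $4N\log N$ gates, together with an event ``$A_N$ is broken'' of probability at most $\theta^N/2$ that depends only on which of its gates fail. If $A_N$ is not broken, then its output is sharp in every execution on every input. If in addition the input is clear, then the output has the same value.
\end{lemma}
\begin{IEEEproof}
The circuit $A_1$ is a wire and is never broken. For $N\ge2$, the circuit $A_N$ updates its bundle $y$ twice. In each update it applies a new copy of $A_{N/2}$ to the first half of $\Vote(y)$, repeats each resulting wire twice to form $z$, and replaces $y$ by $\Merge(y,z)$. This uses $4N\log N$ gates in all.

Call $A_N$ broken if one of its four layers of size $N$ is overloaded, or if both copies of $A_{N/2}$ are broken. By \eqref{eq:over} and induction, this has probability at most $\theta^N/4+(\theta^{N/2}/2)^2=\theta^N/2$.

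Suppose $A_N$ is not broken. By Lemma~\ref{lem:layers}(d), each update turns a clear bundle into a sharp bundle of the same value. Consider an update whose copy of $A_{N/2}$ is not broken. Its bundle $z$ is clear. By Lemma~\ref{lem:layers}(a), the value of $z$ is $1$ if $\bar y>0.6$ and $0$ if $\bar y<0.4$. So $z$ guides $y$, and the result of this update is sharp.
\end{IEEEproof}

\subsection{Combinatorial Tools}
The following four lemmas are proved in the Appendix. The first lets many bundles share arbiters with few conflicts.

\begin{lemma}\label{lem:part}
Let $\gamma$ and $L$ be positive integers, and let $M=2^{h+6}\gamma L$. A set of $\gamma M$ elements has $h$ partitions into $M$ groups of size $\gamma$ with the following property. For every subset $X$ with $|X|\le L$, there are at most $4|X|$ pairs $(c,t)\in X\times\{1,\dots,h\}$ for which the group of $c$ in partition $t$ contains another element of $X$.
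\end{lemma}

For a weight function $w$ and a set $T$, we write $w(T)=\sum_{s\in T}w(s)$.

\begin{lemma}\label{lem:count}
Suppose each vertex $s$ of a finite graph has a positive integer weight $w(s)$ and degree at most $\Gamma w(s)$. If $0<a\le2^{-\Gamma}$, then for every $s$,
\[
\sum_{T\ni s,\ T\text{ connected}}a^{w(T)}\le(2^\Gamma a)^{w(s)} .
\]
\end{lemma}

The next lemma bounds the effect of correlated errors by that of independent ones. A family $\mc U$ of sets is \emph{increasing} if it is closed under taking supersets.

\begin{lemma}\label{lem:dom}
Consider finitely many independent events, and a finite set $V$ with numbers $\epsilon_g\in(0,1]$ for $g\in V$. For each $i$ in a finite index set, let $Z_i$ be a set of these events and let $V_i\subseteq V$. Call $i$ \emph{present} if all events in $Z_i$ occur, and let $a_i$ be the probability of this. Suppose that
\begin{equation}\label{eq:domcond}
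\sum_{i:\,g\in V_i}a_i\prod_{g'\in V_i}\frac2{\epsilon_{g'}}\le\frac12\qquad\text{for every }g\in V.
\end{equation}
Let $\mc U$ be an increasing family of subsets of $V$. Then the probability that some collection of present indices has pairwise disjoint sets $Z_i$ and satisfies $\bigcup_iV_i\in\mc U$ is at most $\Pr(F\in\mc U)$, where $F$ contains each $g$ independently with probability $\epsilon_g$.
\end{lemma}

The last lemma is used only for the lower bound. Suppose the vertices of a graph are linearly ordered. The \emph{width} of an interval of this order is the largest number of edges, among those with both ends in the interval, that cross a single gap between consecutive vertices.

\begin{lemma}[see \cite{LT,BD}]\label{lem:int}
If the graph has $e$ edges and $j$ is a positive integer, then the order can be cut into at most $2^j$ intervals whose widths sum to at most $e/j$.
\end{lemma}

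\section{General Circuits from Homogeneous Gates}\label{sec:sim}
Fix $\zeta\in(0,1/2]$. Throughout this section, $C$ is a circuit of weight $W$ and depth $D$. Its outputs are distinct gates that have no outgoing edges and have failure probability at least $\zeta$. Given $\eta\in(0,1/2]$, put
\[
L=\big\lceil\log\big(4000(k+1)W/\eta\big)\big\rceil,\qquad \rho=\log(2/\zeta).
\]
Implicit constants depend only on $k$ and $\zeta$ until Sec.~\ref{sec:tech}.

We construct a circuit $C'$ and show that each of its executions induces an execution of $C$. We then show that the failures needed to explain the induced execution are no more harmful than independent ones.

\subsection{Construction}
\subsubsection{Cells}
Let $N_g=1$ if $g$ is an output of $C$. Otherwise let $N_g$ be the least power of two that is at least $r_g$. In both cases
\begin{equation}\label{eq:rho}
r_g\le\rho N_g .
\end{equation}
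Let $M_g$ be the least power of two that is at least $N_g$ and at least $\sum_{g\to g'}N_{g'}$, where the sum is over the edges leaving $g$.

We replace $g$ by a chain of \emph{cells} of sizes $N_g,2N_g,\dots,M_g$. A cell of size $N$ has a \emph{raw bundle} $y$ and an output bundle, both of size $N$. From the output of the last cell we take disjoint pieces, one of size $N_{g'}$ for each edge $g\to g'$.

In the first cell of $g$, the bit $y_i$ is the function of $g$ applied to the $i$th wires of the incoming pieces. An input or constant read by $g$ is used in all positions. In each later cell, $y$ is the output of the preceding cell with every wire repeated twice. The bits $y_i$ have no gates of their own: a gate that needs $y_i$ computes it internally. An output gate of $C$ has one cell, of size $1$, and its output wire is the corresponding output of $C'$.

Each output wire of a cell enters at most one other cell, where it affects at most two positions of the raw bundle. The total size of all cells is at most
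\begin{equation}\label{eq:cells}
\sum_g2M_g\le4(k+1)\sum_gN_g\le8(k+1)W .
\end{equation}

\subsubsection{Pools and groups}
A cell is \emph{small} if its size is at most $L$. We divide the small cells into \emph{pools}, and give each pool $h$ partitions into \emph{groups}. There are two versions.

In the \emph{private} version, every pool and every group consists of a single cell.

In the \emph{shared} version, consider all small cells of a given size $N$ that belong to gates of a given depth. Let $\gamma=1+\log N$, so that $\gamma\le N$, and take $M$ from Lemma~\ref{lem:part}. Divide these cells into pools of $\gamma M$ cells, with at most one incomplete pool. Give each pool the partitions of Lemma~\ref{lem:part}, restricted to the cells it contains, and discard empty groups.

In both versions, every pool of small cells has the property in Lemma~\ref{lem:part}. Each remaining cell forms a pool by itself, with no groups. Order the pools first by the depth of their gates and then by cell size. Every cell then receives its input wires from earlier pools.

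\subsubsection{Inside a cell}
A small cell with raw bundle $y$ computes
\[
z^0=\Vote(y),\qquad z^t=\Merge(z^{t-1},u^t)\quad(1\le t\le h),
\]
and outputs $\Merge(y,z^h)$. The bundle $u^t$ comes from a \emph{unit} attached to the cell's group in partition $t$. Each member of that group computes $\Flag(z^{t-1})$ from its own bundle $z^{t-1}$. The unit combines these flags by a binary tree of $\Or$ layers and applies $A_N$ to the result. A cell that is not small simply outputs $\Merge(y,z^0)$.

The purpose of the flags is as follows. A cell whose bundle is already clear sends the flag $0$ and is not swayed by the reply. If only one member of a group is undecided, the arbiter therefore works for that member alone.

\subsubsection{Size}
A cell of size $N$ has at most $(2h+2)N$ gates, so the cells have $O(W)$ gates in total. A unit has at most $5N(1+\log N)$ gates. Hence the private version has $O(W\log L)$ gates.

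In the shared version, the units of one pool have at most $5h\gamma MN$ gates. For a complete pool this is $O(N)$ per cell. The incomplete pools at one depth contribute
\[
O\Big(\sum_{N\le L}(1+\log N)^2LN\Big)=O(L^3),
\]
where $N$ runs over powers of two. Hence the shared version has $O(W+DL^3)$ gates.

\subsection{Errors in a Single Cell}
Call a cell \emph{overloaded} if one of its layers other than the output layer is overloaded. Call a unit \emph{broken} if one of its $\Or$ layers is overloaded or its arbiter is broken. These events depend only on the set of failed gates.

Now fix an execution of $C'$. We use the following terms for a cell $c$ of size $N$.
\begin{itemize}
\item Its \emph{value} $v(c)$ is the majority bit of the intended output of its output layer, with ties resolved to $0$. An output wire of $c$ is \emph{wrong} if it differs from $v(c)$.
\item Its \emph{nominal value} $b(c)$ is the bit that every position of its raw bundle would carry if none of its input wires were wrong.
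\item It is \emph{troubled} if it is overloaded or has more than $N/20$ wrong input wires.
\item It is \emph{stuck} if the intended output differs from $v(c)$ in more than $\beta N$ positions.
\end{itemize}

\begin{lemma}\label{lem:cell}
\begin{enumerate}
\item[(a)] If $c$ is not troubled, then its raw bundle is clear with value $b(c)$, it is not stuck, and $v(c)=b(c)$. All of its flags are sharp with value $0$.
\item[(b)] If a small cell is stuck and not overloaded, then each of its $h$ groups contains another troubled cell or has a broken unit.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Wrong wires affect at most $N/10$ positions of $y$, so $y$ is clear with value $b(c)$. By parts (a) and (d) of Lemma~\ref{lem:layers}, every $z^t$ is sharp with this value. Part (c) of that lemma gives the claim about flags. Part (d) gives the claims about the output.

(b) Suppose the cell is not overloaded, and that its group in partition $t$ has no other troubled cell and has an unbroken unit. We show that the cell is not stuck.

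The bundle $u^t$ is sharp by Lemma~\ref{lem:arb}. Let $\mu$ be the mean of $z^{t-1}$. If $\mu<0.4$, all flags in the group are sharp with value $0$, so $u^t$ has value $0$. If $0.6<\mu<0.75$, the cell's own flag is sharp with value $1$, so $u^t$ has value $1$. Thus $u^t$ guides $z^{t-1}$ whenever $\mu<0.75$. By parts (d) and (e) of Lemma~\ref{lem:layers}, $z^t$ is sharp for every $\mu$, and so is $z^h$.

If $\bar y>0.6$, then $z^0$ is sharp with value $1$, and so is $z^h$. If $\bar y<0.4$, both have value $0$. Hence $z^h$ guides $y$, and the cell is not stuck by Lemma~\ref{lem:layers}(e).
\end{IEEEproof}

\subsection{Clusters of Errors}
We define a weighted graph whose vertices, called \emph{sites}, are the output wires of cells, the cells, and the units. Each site has a \emph{basic event}, which depends only on the set of failed gates. In a given execution, some sites are \emph{marked}.
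\begin{center}
\begin{tabular}{llll}
\hline
Site & Weight $w$ & Basic event & Marked when\\
\hline
output wire of a cell & $1$ & its gate fails & its gate fails or it is wrong\\
cell of size $N$ & $N$ & it is overloaded & it is troubled\\
unit for cells of size $N$ & $N$ & it is broken & it is broken\\
\hline
\end{tabular}
\end{center}
The basic events depend on disjoint sets of gates, so they are independent. By \eqref{eq:over} and Lemma~\ref{lem:arb}, the basic event of a site $s$ has probability at most $\theta^{w(s)}$. Here we use that a cell has at most $801$ layers besides its output layer, and that a unit has fewer than $N$ $\Or$ layers. By \eqref{eq:cells}, there are at most $8(h+2)(k+1)W\le\eta2^L$ sites.

A cell is adjacent to its input wires, its output wires, the other cells in its groups, and the units of those groups. Two wires are adjacent if the gate of one reads the other through a raw bundle. A wire then has degree at most $kd+2d+2$, a cell at most $(k+1+h)N$, and a unit at most $N$. So every site $s$ has degree at most $\Gamma w(s)$ for a constant $\Gamma$.

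A \emph{pattern} is a pair $(T,Z)$ in which $T$ is a nonempty connected set of sites, $Z\subseteq T$, and $w(T)\le100\,w(Z)$. It is \emph{present} if the basic events of all sites in $Z$ occur. Presence does not depend on the input or on the values output by failed gates.

\begin{lemma}\label{lem:cluster}
Suppose no pattern with $w(T)>L$ is present. Then, in every execution, each connected component $T$ of the marked sites has a subset $Z$ such that $(T,Z)$ is a present pattern.
\end{lemma}
\begin{IEEEproof}
Reveal the sites pool by pool, using two steps for each pool: first its cells and units, and then its output wires. Let $\mc M_j$ be the set of marked sites revealed in the first $j$ steps. We prove the claim for the components of $\mc M_j$ by induction, starting from $\mc M_0=\emptyset$. By the induction hypothesis and the assumption of the lemma, all components of $\mc M_{j-1}$ have weight at most $L$.

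Let $T$ be a component of $\mc M_j$, and let $Z$ consist of its sites whose basic events occur. Write $w(Z)=z_1+z_2+z_3$, where the three terms come from wires, cells and units, respectively. Let $\omega$ be the number of wires in $T$. Let $\tau$ be the total size of the cells in $T$, and let $\sigma$ be the total size of the stuck cells in $T\cap\mc M_{j-1}$. We establish three inequalities:
\begin{align}
\tau&\le z_2+20\omega,\label{eq:one}\\
\omega&\le z_1+2\beta\omega+\beta\tau+\sigma,\label{eq:two}\\
\sigma&\le z_2+(4\tau+z_3)/h.\label{eq:three}
\end{align}

For \eqref{eq:one}, a cell of $T$ that has size $N$ and is not overloaded has more than $N/20$ wrong input wires. These wires lie in $T$, and no wire enters two cells.

For \eqref{eq:two}, there are $z_1$ wires in $T$ whose gates fail. We count the other wires of $T$ according to the cell $c$ that outputs them. Each of these wires is wrong and carries its intended value. If $c$ is troubled, then $c\in T\cap\mc M_{j-1}$. It contributes at most $N$ wires if it is stuck, and at most $\beta N$ otherwise. This gives the terms $\sigma+\beta\tau$.

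If $c$ is not troubled, let $e\in\{0,1\}^N$ indicate the positions of its raw bundle that are affected by a wrong wire belonging to $T$. Then $\bar e\le1/10$. Let output $i$ be one of the wires being counted. Its intended value is not $b(c)$. By the definition of $\Merge$, at least a third of the raw positions it samples differ from $b(c)$. Each such position is affected by a wrong wire, which is adjacent to output $i$ and hence lies in $T$. Thus $\hat e_i\ge1/3$. By \eqref{eq:sampler}, there are at most $\beta N\bar e$ such $i$. This is at most $2\beta$ times the number of input wires of $c$ in $T$. Summing over $c$ gives the term $2\beta\omega$.

For \eqref{eq:three}, fix a pool and a component $T'\subseteq T$ of $\mc M_{j-1}$. Let $X$ be the set of cells of the pool that lie in $T'$. Since $w(T')\le L$, these cells are small and $|X|\le L$. Let $X'\subseteq X$ consist of those that are stuck and not overloaded. Consider the $h|X'|$ pairs $(c,t)$ with $c\in X'$. Any troubled cell sharing a group with $c$ belongs to $X$. So, by Lemma~\ref{lem:part}, at most $4|X|$ of the pairs have another troubled cell in the corresponding group. For each remaining pair, the unit of the group is broken by Lemma~\ref{lem:cell}(b). These units lie in $T'$, and they are distinct because $c$ is the only troubled member of the group. Therefore $h|X'|$ is at most $4|X|$ plus the number of units of the pool in $T'$. Multiplying by the common cell size, summing over pools and components, and adding the overloaded cells proves \eqref{eq:three}.

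Substituting \eqref{eq:three} and then \eqref{eq:one} into \eqref{eq:two} gives
\[
\omega\le(22\beta+80/h)\,\omega+2w(Z)\le\omega/2+2w(Z).
\]
So $\omega\le4w(Z)$, and $w(T)=\omega+\tau+z_3\le21\omega+w(Z)\le85\,w(Z)$.
\end{IEEEproof}

\subsection{The Simulation Theorem}

\begin{theorem}\label{thm:sim}
For every $k\ge2$ and $\zeta\in(0,1/2]$ there are constants $\epsilon_*>0$ and $K$ with the following property. Let $C$ be a circuit of fan-in at most $k$, weight $W$ and depth $D$. Suppose its outputs are distinct gates that have no outgoing edges and have failure probability at least $\zeta$. Let $\eta\in(0,1/2]$ and $\Lambda=\log(2W/\eta)$. Then there is a circuit $C'$ of two-input \textsc{nand} gates such that, for any common failure probability $\epsilon\le\epsilon_*$,
\begin{equation}\label{eq:main}
P_{C'}(x,\mc Y)\le P_C(x,\mc Y)+\eta\qquad\text{for all $x$ and }\mc Y .
\end{equation}
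The circuit $C'$ can be chosen to satisfy either one of the following.
\begin{enumerate}
\item[(a)] It has at most $K(W+D\Lambda^3)$ gates.
\item[(b)] It has at most $KW\log\Lambda$ gates, and it has a path from an input to an output only if $C$ does. If every gate of $C$ has at most $k$ outgoing edges, it also has at most $K\sum_gr_g\log r_g$ gates.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Use the shared version for (a) and the private version for (b). Since $L=O(\Lambda)$, the first two size bounds have been shown. In the private version, the gates that replace $g$ read only each other and the replacements of the predecessors of $g$. This gives the claim about paths. These gates number $O(M_g(1+\log M_g))$. Under the fan-out bound, $M_g$ is at most $2k$ times the largest $N_{g'}$ among $g$ and its successors. Each $g'$ plays this role for at most $k+1$ gates, which gives the last size bound.

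It remains to prove \eqref{eq:main}. Choose $\epsilon_*$ so small that, after the conversion to \textsc{nand} gates is accounted for, $a=2^{\rho+1}\theta^{1/100}$ is at most $2^{-\Gamma-3}$. A pattern is present with probability at most $\theta^{w(T)/100}$, and each $T$ has at most $2^{w(T)}$ subsets. By Lemma~\ref{lem:count}, for every site $s$,
\begin{equation}\label{eq:sum}
\sum_{(T,Z):\,s\in T}\Pr\big((T,Z)\text{ is present}\big)\,2^{\rho w(T)}\le8^{-w(s)} .
\end{equation}
There are at most $\eta2^L$ sites and $\rho\ge1$. Hence the probability that some pattern with $w(T)>L$ is present is at most $\eta$.

Say that a gate $g$ of $C$ \emph{owns} its cells and, if $g$ is an output, also the output wire of its cell. For a set $T$ of sites, let $V(T)$ be the set of gates that own a site in $T$. Every site owned by $g$ has weight at least $N_g$, so \eqref{eq:rho} gives
\[
\prod_{g\in V(T)}\frac2{\epsilon_g}\le2^{\rho w(T)} .
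\]
The cells of a gate have distinct sizes. Summing \eqref{eq:sum} over the sites owned by one gate therefore gives at most $1/7+1/8<1/2$. Thus the patterns, with the basic events of $Z$ and the sets $V(T)$, satisfy \eqref{eq:domcond}.

Fix $x$ and $\mc Y$. Let $\mc U$ be the family of failure sets for which $C$ has an execution on $x$ with output in $\mc Y$. This family is increasing, because a failed gate is allowed to output the correct value.

Suppose $C'$ has an execution on $x$ with output in $\mc Y$, and let $\mc M$ be its set of marked sites. Assign to each output gate of $C$ the corresponding output bit of $C'$. Assign to every other gate the value of its last cell. By Lemma~\ref{lem:cell}(a), every gate outside $V(\mc M)$ computes its function correctly under this assignment. Hence $V(\mc M)\in\mc U$.

If no pattern with $w(T)>L$ is present, Lemma~\ref{lem:cluster} turns the components of $\mc M$ into disjoint present patterns whose sets $V(T)$ have union $V(\mc M)$. By Lemma~\ref{lem:dom}, such a collection of patterns exists with probability at most $\Pr(F\in\mc U)=P_C(x,\mc Y)$.
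\end{IEEEproof}

Some condition on the outputs is necessary, since an output gate of $C'$ fails with probability $\epsilon$. The internal gates of $C$ may be arbitrarily reliable.

\subsection{Energy Bounds for Device Technologies}\label{sec:tech}
For a boolean function and a fixed error probability, the condition on the outputs can be arranged at constant cost.

\begin{theorem}\label{thm:energy}
Fix a regular technology, a fan-in bound $k$, and $\delta\in(0,1/2)$. There is a single operating point with the following property. If a boolean function has a $\delta$-robust circuit of energy $E$ and depth $D$, then it has $\delta$-robust circuits of \textsc{nand} gates at that operating point with energy
\begin{enumerate}
\item[(a)] $O(E+D\log^3E)$;
\item[(b)] $O(E\log\log E)$;
\item[(c)] $O(E)$, provided every gate of the original circuit has at most $k$ outgoing edges and $\psi(\epsilon)=\Omega\big(\log\frac2\epsilon\,\log\log\frac2\epsilon\big)$.
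\end{enumerate}
The bounds are for $E\to\infty$, with constants depending only on the technology, $k$ and $\delta$.
\end{theorem}
\begin{IEEEproof}
Take $t$ disjoint copies of the circuit, where $t$ is odd. On a given input, the events that the copies admit an incorrect execution are independent, and each has probability at most $\delta<1/2$. For a suitable constant $t$, the probability that more than half of them occur is at most $\delta/4$. Feed the copies into a majority gate with failure probability $\delta/4$. The resulting circuit is $\delta/2$-robust. It has fan-in at most $\max\{k,t\}$, depth at most $D+1$ and weight $O(E)$.

Apply Theorem~\ref{thm:sim} with $\zeta=\delta/4$ and $\eta=\delta/2$, and run all gates at failure probability $\min\{\epsilon_*,\bar\epsilon\}$. Each gate then consumes constant energy, so the three size bounds give the three claims.
\end{IEEEproof}

The condition on $\psi$ in (c) holds for stretched exponential and polynomial energy-failure functions.

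\begin{corollary}
Fix a regular technology, $k$, and $\delta\in(0,1/2)$, and fix a sufficiently small $\epsilon>0$. Let $S(f)$ be the least number of gates in a $\delta$-robust \textsc{nand} circuit for $f$ with common failure probability $\epsilon$. Then the infimum $E(f)$ of the energies of all $\delta$-robust circuits for $f$ satisfies
\[
\Omega\Big(\frac{S(f)}{\log\log S(f)}\Big)\le E(f)\le\psi(\epsilon)S(f).
\]
\end{corollary}
\begin{IEEEproof}
The upper bound is immediate. The proof of Theorem~\ref{thm:energy}(b) gives $S(f)=O(E(f)\log\log E(f))$. Combining the two gives the lower bound.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:energy}(a) gives energy $O(E)$ for the symmetric trees considered in \cite{CV}. It does the same for feedforward neural networks of bounded fan-in whose layers contain at least $\log^3E$ neurons on average. For these architectures, any robust energy allocation is matched up to a constant factor by a homogeneous circuit. That circuit is in general neither a tree nor strictly layered.
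\end{remark}

\section{Causal Circuits and the Cost of Agreement}\label{sec:gap}
Arbiters can be shared only among cells that work in parallel. We now give a task in which decisions must be made one after another, and for which the private version of the simulation is optimal.

Fix $\alpha\in(0,1/2]$. Let $N$ be a large power of two, and put $R=N^\alpha$, $B=2^N$ and $n=NB$. Then $\log N=\Theta(\log\log n)$. The input and the output each consist of $B$ blocks of $N$ bits. A circuit is \emph{causal} if it has no path from an input block to an earlier output block.

Call a block \emph{split} if its output is not clear. Call it \emph{mistaken} if its input is clear with some value $b$ and its output is not clear with value $b$.

\begin{definition}
In the \emph{streaming agreement task}, an output is acceptable if no block is split and at most $2^{-R}B$ blocks are mistaken.
\end{definition}

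One may think of each input block as a set of sensor readings, and of each output block as a command to $N$ actuators. An occasional wrong decision is tolerated, but the actuators must always act nearly in unison.

\subsection{Heterogeneous Gates}

\begin{lemma}\label{lem:het}
Suppose $\psi(\epsilon)=O(\log^p(2/\epsilon))$ for some $p\ge1$, and let $\alpha=1/(2p)$. Then streaming agreement has an $o(1)$-robust causal circuit of fan-in $2$ and energy $O(n)$. Its outputs are distinct gates with no outgoing edges and with constant failure probability.
\end{lemma}
\begin{IEEEproof}
Treat each block separately. Use $\Vote$ layers of sizes $N,N/2,\dots,2$. The first reads the input block, and each later layer reads the first half of the preceding one. The $N$ output gates all copy the first wire of the last layer.

In the layer of size $N'$, implement each gate by a bounded number of \textsc{nand} gates, with total failure probability at most $2^{-(1+2R/N')/\beta}$. By \eqref{eq:over}, the layer is overloaded with probability at most $2^{-2R}$. Its energy is
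\[
O\big(N'(1+R/N')^p\big)=O(N'+\sqrt N).
\]
Give the output gates failure probability $\min\{\bar\epsilon,2^{-30}\}$. The energy per block is then $O(N)$.

In a given block, more than $N/10$ output gates fail with probability at most $2^N2^{-3N}$. With probability $1-o(1)$ this happens in no block, and then no block is split. In that case, by Lemma~\ref{lem:layers}(a), a block can be mistaken only if one of its layers is overloaded. By Markov's inequality, there are more than $2^{-R}B$ such blocks with probability at most $2^{-R}\log N=o(1)$.
\end{IEEEproof}

\subsection{Homogeneous Gates}
For the lower bound, failed gates simply flip their outputs. Outputs may be attached to any nodes, and many outputs may share a node. We first consider a single block.

\begin{lemma}\label{lem:block}
Let $c=\alpha/(20k)$, and let $N$ be sufficiently large in terms of $\alpha$ and $k$. Consider a circuit with $N$ inputs, $N$ outputs and $m$ gates, each flipping with probability $\epsilon=2^{-q}\le1/2$. Suppose $mq\le cN\log N$. Then there is a distribution on inputs under which
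\[
\Pr(\text{split})\ge2^{-N/2}\qquad\text{or}\qquad\Pr(\text{mistaken})\ge2^{-R/2}.
\]
The distribution depends only on the wiring, and not on the values of the constant nodes.
\end{lemma}
\begin{IEEEproof}
Let $\Delta=N^{1-\alpha/2}$. Call an input or gate \emph{heavy} if its outgoing edges and attached outputs together number more than $\Delta$, and \emph{light} otherwise. There are at most $(km+N)/\Delta=O(N^{\alpha/2}\log N)$ heavy nodes.

Freeze all heavy inputs at $0$. If $km\le N/20$, also freeze at $0$ all inputs read by gates. At most $N/10$ inputs are frozen. Starting from $x_0=0^N$, raise the other inputs to $1$ one at a time. This gives a list $x_0,\dots,x_J$ with $J\le N$, in which $x_0$ is clear with value $0$ and $x_J$ is clear with value $1$. We use the uniform distribution on this list.

Suppose first that $km\le N/20$. For any fixed pattern of flips, the gates take the same values along the whole list, and consecutive outputs differ in at most $\Delta$ positions. So either an endpoint is mistaken or some member of the list is split. One of the two probabilities is then at least $1/(2N+2)$, which suffices.

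From now on assume $km>N/20$, so that $q\le\log N$. Let $H$ be the set of heavy gates. Then $q|H|=o(R)$. For a pattern $\xi$ of flips on the light gates, let $C_\xi$ be the deterministic circuit in which the light gates flip according to $\xi$ and the heavy gates output $0$. Call $\xi$ \emph{valid} if $C_\xi$ is mistaken on neither $x_0$ nor $x_J$.

For every $\xi$ and every input, some pattern of flips on $H$ makes the real circuit agree with $C_\xi$. That pattern has probability at least $\epsilon^{|H|}$. Hence, if $\xi$ is valid with probability at most $1/2$,
\[
\Pr(\text{mistaken})\ge\frac{\epsilon^{|H|}}{2(N+1)}\ge2^{-R/2}.
\]
We may therefore assume that $\xi$ is valid with probability at least $1/2$. We will show that, for each valid $\xi$, changing the flips at a few gates produces a split output, and that these gates lie in one of a few sets fixed in advance.

\emph{A chain of assignments.} Order the light gates topologically, and apply Lemma~\ref{lem:int} with $j=\lfloor(\alpha/4)\log N\rfloor$. This gives intervals $I_1,\dots,I_\ell$ with $\ell\le N^{\alpha/4}$ and with total width at most $km/j$. Let $I_0$ be the set of unfrozen inputs.

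Fix a valid $\xi$. In an assignment of bits to the nodes, call a light gate \emph{violated} if its bit is not the one that $C_\xi$ would compute from the bits of its predecessors. Start from the evaluation of $C_\xi$ on $x_0$, and repeat the following step.
\begin{itemize}
\item If some gate is violated, take the last interval that contains a violated gate, and change the bit of the first violated gate in that interval.
\item Otherwise raise the next input in the list, or stop if $x_J$ has been reached.
\end{itemize}
Changing a violated gate repairs it and affects the status of later gates only. The vector of violations thus decreases lexicographically between changes of the input, and the process ends at the evaluation of $C_\xi$ on $x_J$. Each step changes at most $\Delta$ outputs. Since $\xi$ is valid, some assignment along the way has a split output.

\emph{Few gates are violated at any time.} Fix a time after the first step, and an interval $I_i$ with $i\ge1$. Let $u$ be the most recently changed node of $I_0\cup\dots\cup I_{i-1}$. Just before $u$ changed, $I_i$ had no violated gate. Since then, gates of $I_i$ have been changed in increasing order, and changes in later intervals have had no effect on $I_i$. Let $v$ be the last gate of $I_i$ changed since then, if there is one.

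Every violated gate of $I_i$ is a successor of $u$, or is the head of an edge within $I_i$ that crosses the gap just after $v$. These gates form a set that is determined by $(u,v)$ and whose size is at most $\Delta$ plus the width of $I_i$. Taking the union over $i$, all violated gates lie in a member $Q$ of a family $\mc Q$ that does not depend on $\xi$, where
\[
|Q|\le km/j+\ell\Delta,\qquad|\mc Q|\le(m+N+1)^{2\ell}.
\]
For large $N$ we have $j\ge(\alpha/5)\log N$. It follows that $q|Q|\le N/4+o(N)$ and $\log|\mc Q|=o(N)$.

\emph{The probability of a split.} By averaging, there are a member $x$ of the list and a set $Q\in\mc Q$ with the following property. With probability at least $1/(2(N+1)|\mc Q|)$ over $\xi$, some assignment has input $x$, a split output, zeros on $H$, and no violated gate outside $Q$. This event depends only on the flips outside $Q\cup H$. When it occurs, some pattern of flips on $Q\cup H$ makes the real circuit produce that assignment. Therefore
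\[
\Pr(\text{split})\ge\frac{\epsilon^{|Q|+|H|}}{2(N+1)^2|\mc Q|}\ge2^{-N/4-o(N)}\ge2^{-N/2}.
\]
\end{IEEEproof}

\begin{theorem}\label{thm:gap}
Fix $k\ge2$ and $\delta\in(0,1)$. Fix a regular technology with $\psi(\epsilon)=O(\log^p(2/\epsilon))$ for some $p\ge1$, and let $\alpha=1/(2p)$. Among $\delta$-robust causal circuits of fan-in at most $k$, the minimum energy for streaming agreement on $n$ bits is
\[
O(n)\ \text{ with heterogeneous gates},\qquad\Theta(n\log\log n)\ \text{ with homogeneous gates}.
\]
The same statement holds for $\delta$-reliable circuits. The operating point of the homogeneous circuit may depend on $n$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:het} gives the heterogeneous bound. That circuit has weight $O(n)$. Theorem~\ref{thm:sim}(b) with $\eta=\delta/2$ turns it into a causal homogeneous circuit of energy $O(n\log\log n)$. Robust circuits are reliable, so it remains to prove the lower bound for reliable circuits.

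Take a causal circuit of $m$ gates with common flip probability $2^{-q}$. Its energy is at least $c_0mq$. We suppose that $mq\le(c/2)\,n\log N$, with $c$ as in Lemma~\ref{lem:block}, and show that the circuit is not $\delta$-reliable for large $n$.

Assign a gate to stage $t$ if block $t$ is the last input block with a path to it, and to stage $0$ if there is no such block. Let $m_t$ be the number of gates in stage $t$. At least $B/2$ of the stages $1,\dots,B$ satisfy $m_tq\le cN\log N$. Call these stages \emph{cheap}.

Condition on the input blocks and flips of all stages before $t$. By causality, the gates of stage $t$, together with input block $t$ and output block $t$, form a circuit in which all earlier nodes are constants. Its wiring does not depend on the conditioning. Draw the input blocks independently, using the distribution from Lemma~\ref{lem:block} at cheap stages and $0^N$ at the others.

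Put $a=2^{-N/2}$ and $b=2^{-R/2}$. Let $\nu_t$ be the number of mistaken blocks among the first $t$, and define
\[
\Phi_t=\mathbf 1[\text{none of the first $t$ blocks is split}]\,(1-a/b)^{\nu_t}.
\]
The sequence $\Phi_t$ is nonincreasing and starts at $1$. At a cheap stage, either alternative of Lemma~\ref{lem:block} shows that the conditional expectation of $\Phi_t$ is at most $(1-a)\Phi_{t-1}$. Hence $\mathbb E\,\Phi_B\le\exp(-aB/2)$.

An acceptable output has $\nu_B\le b^2B$. Since $a/b\le1/2$, it has $\Phi_B\ge\exp(-2abB)$. By Markov's inequality, the output is acceptable with probability at most
\[
\exp\big(-aB(1/2-2b)\big),
\]
which tends to $0$ because $aB=2^{N/2}$. The same bound holds for some fixed input.
\end{IEEEproof}

\begin{remark}
The factor $\log\Lambda$ in Theorem~\ref{thm:sim}(b) therefore cannot be replaced by $o(\log\Lambda)$. The gap does not come from the output gates, which have constant failure probability in both designs. It comes from the single gate in each block of Lemma~\ref{lem:het} that is rarely wrong and, being a single gate, is never split.
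\end{remark}

\section{Conclusion and Future Work}
For robust circuits of bounded fan-in in a regular technology, redundancy at one operating point can replace the tuning of individual gates. At a fixed error probability, the energy of computing a boolean function grows by only a constant factor when the depth is $O(E/\log^3E)$, and by a factor $O(\log\log E)$ in general. For causal circuits with many outputs, built from exponential or stretched exponential devices, a doubly logarithmic gap does occur. Our constants are very large, so these results concern scaling and leave room for substantial constant-factor savings in practice.

We do not know whether the factor $\log\log E$ is needed for any single boolean function. A positive answer would require heterogeneous circuits that are almost entirely sequential. It is also open whether a similar simulation exists for circuits that are reliable under exact flips but are not robust, and for networks of neurons with unbounded fan-in.

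\begin{thebibliography}{99}
\bibitem{Shanbhag} N.~R. Shanbhag, N.~Verma, Y.~Kim, A.~D. Patil, and L.~R. Varshney, ``Shannon-inspired statistical computing for the nanoscale era,'' \emph{Proc. IEEE}, vol.~107, no.~1, 2019.
\bibitem{vN} J.~von Neumann, ``Probabilistic logics and the synthesis of reliable organisms from unreliable components,'' in \emph{Automata Studies}. Princeton University Press, 1956.
\bibitem{CV} A.~Chatterjee and L.~R. Varshney, ``Energy-reliability limits in nanoscale feedforward neural networks and formulas,'' arXiv:1607.03572.
\bibitem{DO} R.~L. Dobrushin and S.~I. Ortyukov, ``Upper bound on the redundancy of self-correcting arrangements of unreliable functional elements,'' \emph{Probl. Inf. Transm.}, vol.~13, no.~3, 1977.
\bibitem{Pip85} N.~Pippenger, ``On networks of noisy gates,'' in \emph{Proc. 26th Annu. Symp. Found. Comput. Sci.}, 1985.
\bibitem{Pip89} N.~Pippenger, ``Invariance of complexity measures for networks with unreliable gates,'' \emph{J. ACM}, vol.~36, no.~3, 1989.
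\bibitem{Antoniadis} A.~Antoniadis, N.~Barcelo, M.~Nugent, K.~Pruhs, and M.~Scquizzato, ``Energy-efficient circuit design,'' in \emph{Proc. 5th Conf. Innov. Theor. Comput. Sci.}, 2014.
\bibitem{Barcelo} N.~Barcelo, M.~Nugent, K.~Pruhs, and M.~Scquizzato, ``The power of heterogeneity in near-threshold computing,'' in \emph{Proc. Int. Green Sustain. Comput. Conf.}, 2015.
\bibitem{YGK} Y.~Yang, P.~Grover, and S.~Kar, ``Computing linear transformations with unreliable components,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, 2017.
\bibitem{TC} A.~K. Tan and I.~L. Chuang, ``Resource savings from fault-tolerant circuit design,'' arXiv:2311.02132, 2023.
\bibitem{BGP} P.~Berman, J.~A. Garay, and K.~J. Perry, ``Bit optimal distributed consensus,'' in \emph{Computer Science: Research and Applications}. Plenum, 1992.
\bibitem{CW} B.~A. Coan and J.~L. Welch, ``Modular construction of a Byzantine agreement protocol with optimal message bit complexity,'' \emph{Inf. Comput.}, vol.~97, no.~1, 1992.
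\bibitem{LP} A.~Lewis-Pye, ``Reaching univalency with subquadratic communication,'' arXiv:2602.05356, 2026.
\bibitem{SS} M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, 1996.
\bibitem{FGL} O.~Fawzi, A.~Grospellier, and A.~Leverrier, ``Efficient decoding of random errors for quantum expander codes,'' in \emph{Proc. 50th Annu. ACM Symp. Theory Comput.}, 2018.
\bibitem{BK} J.~van den Berg and H.~Kesten, ``Inequalities with applications to percolation and reliability,'' \emph{J. Appl. Probab.}, vol.~22, no.~3, 1985.
\bibitem{AG} M.~Aizenman and G.~Grimmett, ``Strict monotonicity for critical points in percolation and ferromagnetic models,'' \emph{J. Stat. Phys.}, vol.~63, 1991.
\bibitem{FL} M.~J. Fischer and N.~A. Lynch, ``A lower bound for the time to assure interactive consistency,'' \emph{Inf. Process. Lett.}, vol.~14, no.~4, 1982.
\bibitem{Marino} L.~R. Marino, ``General theory of metastable operation,'' \emph{IEEE Trans. Comput.}, vol.~C-30, no.~2, 1981.
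\bibitem{HPV} J.~Hopcroft, W.~Paul, and L.~Valiant, ``On time versus space,'' \emph{J. ACM}, vol.~24, no.~2, 1977.
\bibitem{LT} T.~Lengauer and R.~E. Tarjan, ``Asymptotically tight bounds on time-space trade-offs in a pebble game,'' \emph{J. ACM}, vol.~29, no.~4, 1982.
\bibitem{BD} G.~Bilardi and L.~De Stefani, ``A universal bound on the space complexity of directed acyclic graph computations,'' arXiv:2410.20547, 2024.
\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, no.~4, 2006.
\end{thebibliography}

\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:part}]
Choose the $h$ partitions independently and uniformly. Fix a set $X$ of size $x$ with $1\le x\le L$, and reveal its $hx$ group assignments one at a time. Call an assignment a repeat if its group already contains a revealed element of $X$. Given the past, a repeat has probability at most $x\gamma/(\gamma M-x)\le2x/M$.

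The number of pairs counted in the lemma is at most twice the number of repeats. So the property fails for $X$ with probability at most $2^{hx}(2x/M)^{2x}$. There are at most $(\mathrm e\gamma M/x)^x$ sets of size $x$. The property therefore fails for some $X$ with probability at most
\[
\sum_{x=1}^{L}\Big(\frac{4\mathrm e\,2^h\gamma x}{M}\Big)^x\le\sum_{x\ge1}(\mathrm e/16)^x<1 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:count}]
Let $f_j(s)$ be the sum of $a^{w(T)}$ over all subtrees $T$ of the graph that are rooted at $s$ and have height at most $j$. Then $f_0(s)=a^{w(s)}\le1$. Decomposing a tree at its root and using induction,
\[
f_{j+1}(s)\le a^{w(s)}\prod_{s'\text{ adjacent to }s}\big(1+f_j(s')\big)\le(2^\Gamma a)^{w(s)}\le1 .
\]
Every connected set containing $s$ is the vertex set of such a tree once $j$ is large enough.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dom}]
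Call it a success if a collection as in the lemma exists. We make a sequence of changes, none of which lowers the probability of success.

First we make the indices independent. Take one of the given events, with probability $\pi$ say, and give each index that uses it a private independent copy. Keep the requirement that the original sets $Z_i$ in a collection be disjoint. Condition on all other events and copies. If some successful collection avoids the chosen event, success is certain both before and after the change. Otherwise, each collection uses the event at most once. There is thus a set $I$ of indices such that, after the change, success occurs exactly when the copy belonging to some $i\in I$ occurs. If $I$ is empty, the conditional probability of success is $0$ before and after. If not, it is $\pi$ before and at least $\pi$ after.

Do this for every event, and then drop the requirement of disjointness. The probability of success is at most $\Pr(\bigcup_iX_i\in\mc U)$, where the sets $X_i$ are independent, and $X_i$ equals $V_i$ with probability $a_i$ and is empty otherwise. Enlarge the union by an independent set $X_*$ that contains each $g$ independently with probability $\epsilon_g/2$.

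Next we replace the sets $X_i$, one at a time, by independent sets $Y_i$. The set $Y_i$ contains each $g\in V_i$ independently with probability
\[
t_{i,g}=\epsilon_g\,a_i\prod_{g'\in V_i}\frac2{\epsilon_{g'}} .
\]
By \eqref{eq:domcond}, $\sum_{i:\,g\in V_i}t_{i,g}\le\epsilon_g/2$. To compare $X_i$ with $Y_i$, condition on all the other sets in the union and on $X_*\setminus V_i$. Success then means that the union of $X_*\cap V_i$ and the $i$th set belongs to some increasing family $\mc U'$ of subsets of $V_i$.

If $\mc U'$ is empty or contains the empty set, the replacement changes nothing. Otherwise there are a set $G\subseteq V_i$ and an element $g\in V_i\setminus G$ with $G\notin\mc U'$ and $G\cup\{g\}\in\mc U'$. Compared with $X_*\cap V_i$ alone, adding $X_i$ raises the probability of success by at most $a_i$. Adding $Y_i$ raises it by at least
\[
\Pr(X_*\cap V_i=G)\,t_{i,g}\ge\frac12\Big(\prod_{g'\in V_i\setminus\{g\}}\frac{\epsilon_{g'}}2\Big)t_{i,g}=a_i .
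\]
So the replacement does not lower the probability of success.

Finally, the set $X_*\cup\bigcup_iY_i$ contains the elements of $V$ independently, each $g$ with probability at most $\epsilon_g$. Since $\mc U$ is increasing, this set lies in $\mc U$ with probability at most $\Pr(F\in\mc U)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:int}]
We show by induction on $j\ge0$ that, for any real $b\ge0$, an interval containing at most $jb$ edges can be cut into at most $2^j$ intervals of total width at most $b$. The lemma is the case $b=e/j$.

If the interval has width at most $b$, no cut is needed. This covers $j=0$. Otherwise cut it at a gap crossed by more than $b$ edges. The two parts contain $e_1$ and $e_2$ edges with $e_1+e_2\le(j-1)b$. Write $b=b_1+b_2$ with $b_i\ge0$ and $e_i\le(j-1)b_i$, and apply the induction hypothesis to each part.
\end{IEEEproof}

\end{document}
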